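# The Min-Max Starting Time Problem with Two Orders, and a Tight 4/3 Threshold for Two Linear Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein and Tassa gave a polynomial time approximation scheme for minimizing the maximal starting time on identical machines that all obey one order of the jobs. They also obtained one for minimizing the makespan on a linear hierarchy of machines. We show that, unless P = NP, neither result survives the addition of a second order. When the machines form two linear hierarchies, it is NP-hard to approximate the makespan within a factor smaller than 4/3, even if all job sizes are 1, 2 or 3. The same lower bound follows for the min-max starting time problem when two groups of machines obey different orders, or when all machines obey the intersection of two orders. For two hierarchies the bound is tight: we give a polynomial time (4/3 + ε)-approximation for every fixed ε > 0. Throughout, the number of machines is part of the input.

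## 1 Introduction

A clinic has two wings and one waiting room. Each wing ranks all of the day's patients by its own rule, say one by time of booking and the other by urgency. A patient may be sent to any doctor, but each doctor sees patients in the order used by that doctor's wing. Treatment times are known in advance. The manager wants to close the waiting room as early as possible, and so must minimize the time at which the last patient is called in.

With a single wing, this is the min-max starting time problem of Epstein and Tassa [4]. Their polynomial time approximation scheme (PTAS) first guesses the final job of every machine. The sets of machines open to the other jobs then form a chain under inclusion. What remains is makespan minimization in the linear hierarchical model of [1], for which they obtain a PTAS as well. With two wings, prescribing the final jobs leaves a makespan problem on two linear hierarchies, in which every job has a separate grade in each hierarchy. We ask how much of their result is left in that case.

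The PTAS for one hierarchy has been extended in several directions. Another scheme appears in [12]. Schemes are also known for nested and tree-hierarchical restrictions [3, 11] and, more generally, for restrictions of bounded rankwidth [7]. For arbitrary restrictions, Lenstra, Shmoys and Tardos [8] gave a 2-approximation and a lower bound of 3/2.

The closest earlier work concerns interval restrictions, where the machines lie on a line and each job may use an interval of them. Maack and Jansen [9] ruled out a PTAS in that model. Maack, Pukrop and Rodriguez Rasmussen [10] proved a lower bound of 9/8 and an upper bound of 2 − 1/24. Two hierarchies placed back to back form the special case in which all intervals reach the same point of the line. The algorithm of [10] applies to this case, but the hardness results for general intervals do not. We know of no earlier result that excludes a PTAS for it.

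In this paper we show that the approximation threshold for two hierarchies is exactly 4/3, unless P = NP. The lower bound (Theorem 1) carries over to the min-max starting time problem with two orders. The matching (4/3 + ε)-approximation (Theorem 2) applies to that problem only when the final jobs are prescribed.

The lower bound uses the order-preserving property of sorted rotations of cyclic words, familiar from the Gessel–Reutenauer bijection [5] and the Burrows–Wheeler transform [2]. The algorithm starts from the rounding of [6]. It also uses the idea, found in [10, 13], of rounding prefix sums of a linear program that has been strengthened by integer bounds. Its main new ingredient is a structural statement: each hierarchy begins with a rigid part, in which only two kinds of machines must be distinguished, and if that part ends, whole machines can be freed to absorb rounding errors.

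We now define the problems. In the *Two-Hierarchy Problem* there are machines $M^s_1,\dots,M^s_{m_s}$ for $s=1,2$. Job $j$ has a size $p_j>0$ and two *limits* $d_s(j)\in\{0,\dots,m_s\}$, not both zero. It is *eligible* on $M^s_i$ if $i\le d_s(j)$. The goal is to assign the jobs to eligible machines with minimum makespan. By *the prefix* $(a,b)$ we mean the first $a$ machines of hierarchy 1 together with the first $b$ machines of hierarchy 2.

In the *Two-Order Problem* there are two groups of identical machines and two linear orders $\prec_1,\prec_2$ of the jobs. A job may run on any machine, and a machine of group $s$ runs its jobs in the order $\prec_s$. The goal is to minimize the maximal starting time. In the *Partial-Order Problem* the only constraint is that, of two jobs on one machine, $j$ runs before $j'$ whenever $j$ precedes $j'$ in both orders. The following adapts the one-order reduction from the journal version of [4].

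**Proposition 1.** *An instance of the Two-Hierarchy Problem can be transformed in polynomial time into an instance of either the Two-Order Problem or the Partial-Order Problem that has the same optimal value.*

*Proof.* For each machine $M^s_i$ add a job $f^s_i$ of size $P=1+\sum_j p_j$. The order $\prec_s$ begins with the added jobs of the other hierarchy. Then, for $i=m_s,\dots,1$, it lists the jobs with $d_s(j)=i$ followed by $f^s_i$. It ends with the jobs that have $d_s(j)=0$. Thus $j\prec_s f^s_i$ if $i\le d_s(j)$, and otherwise $f^s_i$ precedes $j$ in both orders.

Given an assignment of makespan $T$, run $f^s_i$ last on $M^s_i$. The result is legal in both problems, and its maximal starting time is $T<P$.

Conversely, take a schedule of value $T<P$ in either problem. Every added job is last on its machine, so every machine has exactly one. Rename the machine that holds $f^s_i$ as $M^s_i$. Its other jobs run before $f^s_i$, so they are eligible there and their total size is at most $T$. ∎

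Section 2 proves the lower bound and Section 3 presents the algorithm.

## 2 A Lower Bound

We reduce from 3-SAT, using the following notation.

1. The formula has variables $x_1,\dots,x_K$ and $r$ clauses of three literals each.
2. The occurrences of literals are numbered $1,\dots,3r$ by increasing variable. For each variable, the positive occurrences come before the negative ones.
3. The string $\mathrm{code}(o)$ is obtained by writing $o$ with $\lceil\log_2(3r+1)\rceil$ bits, and then replacing each 1 by 100 and each 0 by 000.
4. The *block* of occurrence $o$ is $1100\,\mathrm{code}(o)$ if $o$ is positive, and $11100\,\mathrm{code}(o)$ if $o$ is negative.
5. The *word* of a clause is the concatenation of its three blocks, read cyclically. There are two further cyclic words, 1 and 110.

Each word will yield one linear inequality on the positions of the machines that run three unit jobs. The two short words confine these machines to a certain range, and their positions within that range encode a truth assignment.

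**Sorting the rotations.** Reading a word forever from one of its positions gives an infinite binary sequence, which we call a *node*.

Different positions give different nodes. Indeed, 1100 occurs once in each block and nowhere else, and the code that follows it identifies the block. The four nodes of the short words are

$$v_1=(011)^\infty,\qquad v_2=(101)^\infty,\qquad v_3=(110)^\infty,\qquad 1^\infty .$$

We sort the nodes lexicographically and identify them with $1,\dots,V$. Then $V=O(r\log(r+1))$, and the last node is $1^\infty$.

Let $\lambda(u)$ be the letter that cyclically precedes the position of $u$. Let $\pi(u)$ be the node obtained by writing $\lambda(u)$ in front of $u$. The map $\pi$ is a permutation whose cycles are the words, and we regard a word as the set of its nodes. Finally, let $t_o$ be the node that begins with $1100\,\mathrm{code}(o)$.

**Proposition 2.**

*(a) If $u<u'$ and $\lambda(u)=\lambda(u')$, then $\pi(u)<\pi(u')$.*

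*(b) The nodes strictly between $v_2$ and $v_3$ are exactly $t_1<\dots<t_{3r}$.*

*(c) $\lambda(t_o)=0$ if $o$ is positive, and $\lambda(t_o)=1$ if $o$ is negative.*

*Proof.* Writing the same letter in front of two sequences preserves their order, which gives (a). A node beginning with 1100 lies between $v_2$ and $v_3$, and the codes increase with $o$. Every other node of a clause word begins with 0, 100 or 111, so it lies below $v_2$ or above $v_3$. This gives (b). Part (c) follows from the form of the blocks, each of which ends with 0. ∎

**The instance.** Let $\omega(u)=2$ if $\lambda(u)=0$, and $\omega(u)=-1$ if $\lambda(u)=1$. Define $c_0(u)=0$ for $u\le v_2$ and $c_0(u)=K$ for $u\ge v_3$. For an occurrence $o$ of $x_k$, let $c_0(t_o)=k-1$ if $o$ is positive and $c_0(t_o)=k$ if $o$ is negative. Give each word $W$ the value

$$\Delta(W)=\begin{cases}-K & \text{for the word } 1,\\ 2K & \text{for the word } 110,\\ 1+\sum_{u\in W}\omega(u)c_0(u) & \text{for a clause word.}\end{cases}\tag{1}$$

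Set $\delta(u)=\Delta(W)$ at one node of each word $W$, and $\delta(u)=0$ at all other nodes. Note that $|\delta(u)|\le 3KV$.

Let $B=11KV$. Each hierarchy consists of $V$ consecutive *segments* of $2B$ machines. We write $[u,u']$ for the prefix $(2Bu,2Bu')$. Every node $u$ makes two *demands*:

- $2Bu$ jobs of size 3 in the prefix $[u,u]$;
- $B(\pi(u)+u)+\delta(u)$ jobs of size $\lambda(u)+1$ in the prefix $[\pi(u),u]$.

Fix a size and list its demands by increasing $u$. By Proposition 2(a), their prefixes increase in both coordinates. Since $2B>6KV$, the demanded numbers satisfy $0=N_0<N_1<N_2<\cdots$. For the $h$th demand we create $N_h-N_{h-1}$ jobs of that size, eligible exactly on its prefix. This completes the instance, which has polynomial size.

**Counting slots.** The jobs of a machine with load at most 3 fit into one of the *patterns* $\{3\}$, $\{2,1\}$ and $\{1,1,1\}$, whose elements we call *slots*. Suppose that a pattern is chosen for every machine. Among the first $u$ segments of hierarchy $s$, let $Bu+\gamma_s(u)$ machines have a pattern other than $\{3\}$, and let $c_s(u)$ machines have the pattern $\{1,1,1\}$.

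**Proposition 3.** *There is an assignment of makespan at most 3 if and only if patterns can be chosen so that, for every node $u$,*

$$\gamma_1(u)+\gamma_2(u)\le 0,\tag{2}$$

$$\gamma_1(\pi(u))+\gamma_2(u)+\omega(u)\bigl(c_1(\pi(u))+c_2(u)\bigr)\ge\delta(u).\tag{3}$$

*Proof.* The eligible sets of the jobs of one size form a chain. Hence these jobs fit into the slots of that size if and only if the prefix of each demand contains at least the demanded number of slots. In the first $u$ segments of hierarchy $s$, the numbers of slots of sizes 3, 2 and 1 are respectively

$$Bu-\gamma_s(u),\qquad Bu+\gamma_s(u)-c_s(u),\qquad Bu+\gamma_s(u)+2c_s(u).$$

Substituting these into the two demands of $u$ gives (2) and (3). ∎

**Proposition 4.** *If there is an assignment of makespan at most 3, then the formula is satisfiable.*

*Proof.* Sum (3) over a word $W$. Since $\pi$ permutes $W$, the terms in $\gamma_1$ and $\gamma_2$ add up to at most zero, by (2). Therefore

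$$\sum_{u\in W}\omega(u)\bigl(c_1(\pi(u))+c_2(u)\bigr)\ge\Delta(W).\tag{4}$$

*The short words.* For the word 1, inequality (4) reads $c_1(V)+c_2(V)\le K$. For the word 110, the map $\pi$ sends $v_1,v_2,v_3$ to $v_2,v_3,v_1$, and the weights are $-1,-1,2$. Hence

$$\bigl[2c_1(v_1)-c_1(v_2)-c_1(v_3)\bigr]+\bigl[2c_2(v_3)-c_2(v_1)-c_2(v_2)\bigr]\ge 2K .$$

The functions $c_s$ are nonnegative and nondecreasing, so the first bracket is at most zero. It follows that $c_2(v_3)=c_2(V)=K$, that $c_2(v_2)=0$, and that $c_1$ vanishes identically. By Proposition 2(b), $c_2$ agrees with $c_0$ except possibly at the nodes $t_o$.

*The clause words.* By (1) and (4), every clause has an occurrence $o$ with

$$\omega(t_o)\bigl(c_2(t_o)-c_0(t_o)\bigr)>0 .$$

Select one such occurrence in each clause. A selected positive occurrence of $x_k$ has $c_2(t_o)\ge k$, and a selected negative one has $c_2(t_o)\le k-1$. The positive occurrences come first and $c_2$ is nondecreasing, so no variable is selected with both signs. Making the selected literals true satisfies the formula. ∎

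**Proposition 5.** *If the formula is satisfiable, then there is an assignment of makespan at most 3.*

*Proof.* Fix a satisfying assignment. Let $c_1=0$. Let $c_2(u)=0$ for $u\le v_2$ and $c_2(u)=K$ for $u\ge v_3$. For an occurrence $o$ of $x_k$, let $c_2(t_o)=k$ if $x_k$ is true and $c_2(t_o)=k-1$ otherwise. Then $c_2$ is nondecreasing.

Inequality (4) holds with equality for the two short words. It also holds for clause words, because $\omega(t_o)(c_2(t_o)-c_0(t_o))$ is 0 for a false literal and at least 1 for a true one.

In each word, set $g=0$ at one node and extend $g$ along the cycle by

$$g(\pi(u))=g(u)+\delta(u)-\omega(u)c_2(u).$$

At the step that closes the cycle, the left side is at least the right side, by (4). Thus $\gamma_1=g$ and $\gamma_2=-g$ satisfy (2) and (3). Moreover, $|g|\le 3KV+2KV=5KV$.

It remains to realize these functions by patterns. Put $\gamma_s(0)=c_s(0)=0$. Segment $u$ of hierarchy $s$ needs $B+\gamma_s(u)-\gamma_s(u-1)$ machines with a pattern other than $\{3\}$. This number is within $10KV$ of $B$, so it lies between $K$ and $2B$. Give $c_s(u)-c_s(u-1)\le K$ of these machines the pattern $\{1,1,1\}$, and give the others $\{2,1\}$. Proposition 3 completes the proof. ∎

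All loads are integers, so Propositions 1, 4 and 5 give the following.

**Theorem 1.** *In the Two-Hierarchy Problem it is NP-hard to distinguish optimal makespan at most 3 from optimal makespan at least 4. This holds even if all sizes are 1, 2 or 3 and the eligible sets of the jobs of each size form a chain. Consequently, unless P = NP, none of the Two-Hierarchy, Two-Order and Partial-Order Problems has a polynomial time approximation with ratio smaller than 4/3.*

## 3 A Matching Algorithm for Two Hierarchies

Fix an integer $q\ge10$ and let $\varepsilon=1/q$. The algorithm works with a trial makespan $T\ge\max_j p_j$, and we scale the sizes so that $T=1-2\varepsilon$. If the optimum is at most $T$, it will find an assignment of makespan at most $4/3+\varepsilon$.

**Discretizing the jobs.** A job with $p_j\le\varepsilon$ is *tiny*. It has *class* $\varepsilon$ and *weight* $p_j/\varepsilon$. The size of every other job is rounded up to a multiple of $\varepsilon^2$. The rounded size is its class, and its weight is 1.

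A class, or a job of that class, is *small* if the class is at most 1/3, *medium* if it lies in $(1/3,2/3]$, and *large* otherwise.

A *slot* of class $\kappa$ is a reserved length $\kappa$ on a machine. A *pattern* is now any multiset of slots of total length at most 1, so it has at most $q$ slots. Let $\tau$ be the number of patterns. We use the constants

$$D=6\tau q,\qquad E=2q^2D,\qquad S=4Eq+D,\qquad H=q^2S .$$

Let $w_\kappa(a,b)$ be the total weight of the jobs of class $\kappa$ with $d_1(j)\le a$ and $d_2(j)\le b$. The small jobs are handled through the following condition:

$$\text{every prefix }(a,b)\text{ has at least }w_\kappa(a,b)\text{ slots of each small class }\kappa.\tag{5}$$

**Proposition 6.** *If (5) holds, then the small jobs can be assigned in polynomial time so that each machine receives at most the total length of its small slots plus $\varepsilon$.*

*Proof.* The machines eligible for at least one job of a given set form a prefix, so (5) is Hall's condition. Hence the non-tiny small jobs can be matched to slots, and the tiny jobs fit fractionally into the slots of class $\varepsilon$.

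We then apply the rounding theorem of [8]. It states that a fractional assignment of jobs of size at most $\varepsilon$, obeying given machine capacities, can be rounded in polynomial time so that each capacity is exceeded by at most $\varepsilon$. ∎

**Skeletons.** The *head* of hierarchy $s$ consists of its first $\min(H,m_s)$ machines. A *skeleton* specifies the following for each hierarchy $s$.

1. An index $e_s\in\{1,\dots,m_s\}\cup\{\infty\}$ and a set of *fixed* machines, all of index at most $e_s$. This set consists of the head and at most $4E$ other machines. A non-fixed machine is *rigid* if its index is at most $e_s$, and *plain* otherwise.
2. For each fixed machine, a pattern of small slots, and a set of eligible medium and large jobs of total size at most 4/3. No job is used twice. On a head machine, the slots and the jobs together total at most 1.
3. If $e_s<\infty$, a set of $E$ *spare* machines. These are fixed machines outside the head that are given no jobs.
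4. A nonincreasing function $\mu_s$ on the indices of the rigid machines, whose values are medium classes or 1/3.

There are constantly many fixed machines, each is given at most three jobs, and $\mu_s$ has constantly many steps. The number of skeletons is therefore polynomial.

Given a skeleton, each non-fixed machine $M^s_i$ chooses an *option*. There are three *kinds* of options.

- *Single*, for a rigid machine: one *wide* slot that may hold any large job, and a pattern of small slots of total length at most 1/3.
- *Double*, for a rigid machine: two *wide* slots, each of which may hold a medium job of size at most $\mu_s(i)$, and a pattern of small slots of total length at most $4/3-2\mu_s(i)$.
- *Plain*, for a plain machine: an arbitrary pattern.

However its slots are filled, an option has load at most 4/3.

The medium and large jobs not placed by the skeleton are the *remaining* jobs. A non-fixed machine $M^s_i$ *accepts* a remaining job if the job is eligible on it, except that a rigid machine does not accept medium jobs larger than $\mu_s(i)$. A remaining job needs a wide slot on a rigid machine, and a slot of its own class on a plain machine.

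Counting the two sorts of wide slots and the medium and large classes, the remaining jobs use at most $q^2$ *types* of slots. A job that may use a slot may also use every earlier slot of the same type in the same hierarchy.

**Proposition 7.** *Suppose that the optimum is at most $T$. Then there are a skeleton and a choice of options such that (5) holds and the remaining jobs can be placed in distinct slots on machines that accept them.*

*Proof.* Take an optimal assignment. Give every non-tiny job a slot of its class, and cover the tiny load of each machine by as few slots of class $\varepsilon$ as possible. The slots of a machine total at most $(1+\varepsilon)(1-2\varepsilon)+\varepsilon\le1$, and (5) holds. The small slots stay where they are throughout this proof. We treat each hierarchy separately.

*Defects.* A *defect* is one of the following sets of machines outside the head:

- one machine with no large job and at most one medium job;
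- two machines $i<i'$, with two medium jobs each, such that the medium jobs of $i$ and the smaller medium job of $i'$ total at most 4/3.

Let $e_s$ be the least index such that the first $e_s$ machines contain $2E$ disjoint defects, and choose such a family. If there is no such index, let $e_s=\infty$ and choose a maximal family of disjoint defects. The fixed machines are the head and the machines of the chosen defects.

The rigid machines contain no defect. For $e_s=\infty$ this follows from maximality. Otherwise, a further defect would give $2E+1$ disjoint defects among the first $e_s$ machines. At least $2E$ of them would avoid machine $e_s$, contradicting its minimality.

*The spare machines.* Suppose that $e_s<\infty$. In each chosen defect $i<i'$, move the smaller medium job of $i'$ to $i$. Every chosen defect now has a machine with no large job and at most one medium job. Pair up these $2E$ machines, and in each pair move the medium job of the later machine, if any, to the earlier one.

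This leaves $E$ machines without medium or large jobs. Every move lowers an index, so eligibility is preserved. The medium and large jobs of each machine total at most 4/3.

*The options.* A plain machine keeps its pattern. A rigid machine is not a defect, so it has either one large job or two medium jobs. In the first case its other slots total less than 1/3, and it takes a single option.

For the second case, let $\mu_s(i)$ be the largest size of a medium job on a rigid machine of index at least $i$, or 1/3 if there is none. Let rigid machine $i$ have two medium jobs of total size $y$, and small slots of total length $z\le1-y$. Let $p=\mu_s(i)$ be attained on rigid machine $i'\ge i$, whose other medium job has size $p'\le p$.

If $i'=i$, then $z\le 1-p-p'<2/3-p$. If $i'>i$, then $y+p'>4/3$, because the two machines do not form a defect. Hence

$$z\le 1-y<p'-\tfrac13\le\tfrac23-p .$$

Since $p\le2/3$, in both cases $z\le4/3-2\mu_s(i)$. So machine $i$ takes a double option. Every remaining job keeps its machine, which accepts it. ∎

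**The algorithm.**

**The Main Loop**

1. Let $T$ range over the values $(1+\varepsilon)^h\max_j p_j$, $h=0,1,\dots$, up to the first that is at least $\sum_j p_j$.
2. For each $T$, scale and discretize the jobs, and run the core algorithm on every skeleton.
3. Output the best assignment found.

**The Core Algorithm**

*Step 1: A linear program.* Call a remaining job *confined* if $d_s(j)<e_s$ for both $s$. Only rigid machines can accept such a job. Let $n_L(a,b)$ and $n_M(a,b)$ be the numbers of confined large and confined medium jobs all of whose accepting machines lie in the prefix $(a,b)$. Let $R(a,b)$ be the number of rigid machines in that prefix.

The program chooses a convex combination of options for each non-fixed machine. This determines a fractional number of slots of each class or type on that machine. Let $X_s(a)$ be the total coefficient of single options on the first $a$ machines of hierarchy $s$. The constraints are as follows.

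- The remaining jobs are assigned fractionally to machines that accept them, without exceeding the fractional number of slots of any type on any machine.
- Condition (5) holds for the fractional numbers of slots, including the slots of the skeleton.
- For all $a$ and $b$,

$$n_L(a,b)\ \le\ X_1(a)+X_2(b)\ \le\ R(a,b)-\lceil n_M(a,b)/2\rceil .\tag{6}$$

If the program is infeasible, discard the skeleton.

*Step 2: Choosing the kinds.* Declare each rigid machine single or double, so that the number of single machines among the first $a$ is $\lfloor X_1(a)\rfloor$ in hierarchy 1 and $\lceil X_2(a)\rceil$ in hierarchy 2. This is possible because $X_s$ grows only at rigid machines, and by at most 1 at each.

The integer $\lfloor X_1(a)\rfloor+\lceil X_2(b)\rceil$ differs from $X_1(a)+X_2(b)$ by less than 1. Both bounds in (6) are integers, so the rounded counts satisfy (6) as well.

*Step 3: Choosing the patterns.* Treat each hierarchy and each kind separately. Let $Y_Z(a)$ be the total coefficient, on the first $a$ machines, of the option of that kind with pattern $Z$. Scan the machines in order, keeping a list that is initially empty.

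At machine $a$, add to the list a copy of every $Z$ with $\lfloor Y_Z(a)\rfloor>\lfloor Y_Z(a-1)\rfloor$. Then, if the machine is of the kind in question, remove one pattern from the list and give it to the machine. If the list is empty, give it the empty pattern.

Since $\mu_s$ is nonincreasing, a pattern allowed for a kind on one machine is allowed on all later machines of that kind. So every machine receives a valid option.

*Step 4: Placing the remaining jobs.* Match all confined jobs to slots on machines that accept them. Extend this matching by augmenting paths to a maximum matching of the remaining jobs. Put each unmatched job on its own eligible spare machine.

*Step 5: Placing the small jobs.* Delete the small slots of the fixed machines outside the heads. In each hierarchy with more than $H$ machines, add $S$ slots of every small class to the head, at most one per machine. This is possible because there are at most $q^2$ classes. Then apply Proposition 6.

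**Performance estimates.** We first bound the loss in Steps 2 and 3, and then show that Steps 4 and 5 can be carried out.

**Proposition 8.** *After Step 3, for every hierarchy, every $a$, and every class or type of slot, the number of such slots on the first $a$ machines is at least their fractional number minus $D$.*

*Proof.* For wide slots the loss is less than 2, by Step 2.

For the other slots, fix a kind and suppose that the list is nonempty after machine $a$. Let $a_0<a$ be the last index after which it was empty, possibly 0. Let $\sigma$ be the total coefficient of the kind on machines $a_0+1,\dots,a$.

Fewer than $\sigma+\tau$ patterns entered the list at these machines. By Step 2, more than $\sigma-1$ of these machines are of the kind in question, and each removed a pattern. So the list has length at most $\tau$.

Rounding the numbers $Y_Z(a)$ down loses at most $\tau$ further patterns. There are three kinds and a pattern has at most $q$ slots, so the total loss is at most $3\cdot2\tau\cdot q=D$. ∎

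**Proposition 9.** *If the linear program is feasible, then the core algorithm returns an assignment of makespan at most $4/3+\varepsilon$.*

*Proof.* *The confined jobs.* Let $J$ be a set of confined medium jobs. The machines that accept a job of $J$ are exactly the rigid machines of some prefix $(a,b)$, and $|J|\le n_M(a,b)$. By the rounded form of (6), at least $\lceil n_M(a,b)/2\rceil$ of these machines are double. They offer at least $|J|$ slots, so Hall's condition holds.

The left inequality of (6) gives Hall's condition for the confined large jobs in the same way. The two groups use different slots, so all confined jobs can be matched. Augmentation keeps them matched.

*The other remaining jobs.* Let $J$ be any set of remaining jobs. For each hierarchy and each type of slot, take the initial part of the hierarchy that ends at the last machine on which a job of $J$ is accepted and needs that type. The part is empty if there is no such machine.

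By the linear program, the fractional numbers of slots of the respective types in these parts sum to at least $|J|$. After rounding, every slot of the respective type in such a part can be used by some job of $J$. By Proposition 8 there are at least $|J|-2q^2D=|J|-E$ of these slots.

By the deficiency form of Hall's theorem, a maximum matching misses at most $E$ jobs. A missed job is not confined, so $d_s(j)\ge e_s$ for some $s$. Then $e_s<\infty$, and the job is eligible on all $E$ spare machines of hierarchy $s$. Thus Step 4 succeeds.

*The small jobs.* Fix a small class and consider the first $a$ machines of one hierarchy. If $a\le H$, they all lie in the head and have lost no slots. If $a>H$, they lose at most $D$ slots in Step 3 and at most $4Eq$ in Step 5, and they gain $S=D+4Eq$. Hence (5) holds in Step 5.

*The loads.* Count the medium and large jobs and the small slots of each machine. They total at most $1+1/3$ on a head machine, and at most 4/3 on every other machine. Proposition 6 adds at most $\varepsilon$. Restoring the unrounded sizes does not increase any load. ∎

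**Theorem 2.** *For fixed $\varepsilon=1/q$ with $q\ge 10$, the algorithm runs in polynomial time and approximates the Two-Hierarchy Problem within a factor of $4/3+7\varepsilon$.*

*Proof.* There are polynomially many trial values and skeletons. Each call of the core algorithm solves a linear program and matching problems of polynomial size.

Let $T^*$ be the optimum. In the original units, some trial value satisfies $T^*\le T\le(1+\varepsilon)T^*$. For this value, Proposition 7 gives a skeleton together with an integral solution of the first two groups of constraints. That solution also satisfies (6), because a single machine holds at most one large job and a double machine holds at most two medium jobs. By Proposition 9, the output has makespan at most

$$\frac{4/3+\varepsilon}{1-2\varepsilon}\,(1+\varepsilon)\,T^*=\Bigl(\frac43+\frac{5\varepsilon+\varepsilon^2}{1-2\varepsilon}\Bigr)T^*\le\Bigl(\frac43+7\varepsilon\Bigr)T^* .\qquad∎$$

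## 4 Concluding Remarks

Unless P = NP, the infimum of the polynomial time approximation ratios is 1 for one linear hierarchy, by [4], and 4/3 for two, by Theorems 1 and 2.

Two questions remain open. The first concerns a fixed number $k\ge3$ of hierarchies. The lower bound still applies, but Step 2 does not, since it needs the rounding errors of the hierarchies to total less than 1 in absolute value. The second concerns the Two-Order Problem when the final jobs are not prescribed. There we have proved only the lower bound of 4/3, and we do not know whether it is tight.

## References

1. A. Bar-Noy, A. Freund, and J. Naor. On-line load balancing in a hierarchical server topology. *SIAM Journal on Computing*, 31(2):527–549, 2001.
2. M. Burrows and D. J. Wheeler. A block-sorting lossless data compression algorithm. Research Report 124, Digital Systems Research Center, 1994.
3. L. Epstein and A. Levin. Scheduling with processing set restrictions: PTAS results for several variants. *International Journal of Production Economics*, 133(2):586–595, 2011.
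4. L. Epstein and T. Tassa. Approximation schemes for the min-max starting time problem. In *Proc. MFCS 2003*, LNCS 2747, pages 408–418, 2003. Journal version in *Acta Informatica*, 40, 2004.
5. I. M. Gessel and C. Reutenauer. Counting permutations with given cycle structure and descent set. *Journal of Combinatorial Theory, Series A*, 64(2):189–215, 1993.
6. D. S. Hochbaum and D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM*, 34(1):144–162, 1987.
7. K. Jansen, M. Maack, and R. Solis-Oba. Structural parameters for scheduling with assignment restrictions. arXiv:1701.07242, 2017.
8. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.
9. M. Maack and K. Jansen. Inapproximability results for scheduling with interval and resource restrictions. In *Proc. STACS 2020*. arXiv:1907.03526.
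10. M. Maack, S. Pukrop, and A. Rodriguez Rasmussen. (In-)approximability results for interval, resource restricted, and low rank scheduling. In *Proc. ESA 2022*. arXiv:2203.06171.
11. G. Muratore, U. M. Schwarz, and G. J. Woeginger. Parallel machine scheduling with nested job assignment restrictions. *Operations Research Letters*, 38(1):47–50, 2010.
12. J. Ou, J. Y.-T. Leung, and C.-L. Li. Scheduling parallel machines with inclusive processing set restrictions. *Naval Research Logistics*, 55(4):328–338, 2008.
13. C. Wang and R. Sitters. On some special cases of the restricted assignment problem. *Information Processing Letters*, 116(11):723–728, 2016.
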